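\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\name}{\textsf{bAdag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\average}{average}

\title{Sampling blocks without replacement: sharp dimension-free rates for the block coordinate gradient method on smooth nonconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of sampling without replacement in the Block Coordinate Gradient (BCG) method for smooth, unconstrained, nonconvex minimization. Suppose that there are $d$ blocks, that every block gradient is $L$-Lipschitz with respect to every block, and that the initial gap is at most $\Gamma_0$. At iteration $n$, a block is drawn uniformly among those not used in the last $m_n$ iterations, for a prescribed sequence with $m_{n+1}\le m_n+1$. For the step size $1/L$, we prove that the worst-case value of the smallest squared gradient norm is of exact order $L\Gamma_0/\sum_n(d+m_n^3)^{-1}$, once the sum exceeds one. In particular, random reshuffling is slower than independent sampling by a factor of order $d^{2/3}$. If only the usual block Lipschitz condition is assumed, the factor is of order $d$ at sufficiently high accuracy. The lower bounds hold for every realization of the order, and use blocks whose size grows with the number of iterations. We also give upper and lower bounds for the adaptive method \name.
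\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
\min_{x\in\R^N} f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and the variables are split into $d\ge2$ blocks. At iteration $n$, the Block Coordinate Gradient (BCG) method selects a block $\ell_n$ and sets
\begin{equation}\label{eq:bcg}
x_{n+1}=x_n-\alpha\, g_n^{(\ell_n)},
\end{equation}
where $g_n^{(\ell)}$ is the part of $g_n=\nabla f(x_n)$ that lies in block $\ell$. Three selection rules that need no information on $f$ are in common use:
\begin{enumerate}
\item \emph{Uniform Random} (UR) selection, which draws the blocks independently;
\item the \emph{Cyclic} (C) rule, which repeats one fixed order;
\item \emph{Random Permutation} (RP), or reshuffling, which draws a new order for each epoch of $d$ iterations.
\end{enumerate}

Seraghiti~\cite{S26} recently analyzed an adaptive BCG method, \name, in two stages. The first bounds $\sum_n\|g_n^{(\ell_n)}\|^2$ and does not depend on the rule. The second converts this into a bound on the full gradient, and is carried out separately for the UR, C and greedy rules. For this method, as for~\eqref{eq:bcg}, the rule matters only through the amount of gradient that can stay in the blocks it does not select.

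This raises the question of how much gradient can escape a rule that samples without replacement. The RP rule is popular in practice, and on several classes of convex quadratics it is provably at least as good as UR~\cite{LW19,GOVW20,KLY25}. We show that the nonconvex worst case is different. A block that has just been used cannot be selected for a while, and a smooth function can detect these blocks and keep its gradient there. We compute the size of this effect up to universal constants.

\paragraph*{Outline and Contributions}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:framework} defines a family of rules containing UR, RP and a randomly ordered C rule. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:rules} applies them to specific rules.

In items 1 and 2 below, every block gradient is $L$-Lipschitz with respect to every block, $\alpha=1/L$, and $f(x_0)-\inf f\le\Gamma_0$. All worst cases are taken over blocks of arbitrary size.
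\begin{enumerate}
\item If iteration $n$ excludes the last $m_n$ blocks used, the worst case of $\E\min_{n\le k}\|g_n\|^2$ has order
\[
L\Gamma_0\Big/\sum_{n=0}^k\frac1{d+m_n^3}
\]
whenever the sum is at least one (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Blocks of size $O((k+1)\log d)$ suffice for the lower bound.
\item After $T\ge3d^2$ epochs of RP, the worst-case gradient norm has order $\sqrt{d^{\,p}L\Gamma_0/T}$. Here $p=2/3$ for the best iterate, $p=1$ for the average over the starts of the epochs, and $p=2$ for the average over all iterates. No constant step size in $(0,1/L]$ improves the exponent $2/3$ (Corollary~\ref{cor:rp}).
\item Under the usual block Lipschitz condition alone, and for $T\ge de^{\sqrt d}$, the worst case of the best iterate after $T$ \emph{epochs} of RP with $\alpha=1/L$ has the same order as the guarantee for $T$ \emph{iterations} of UR (Corollary~\ref{cor:rp}).
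\item The upper bound extends to \name, with the constant of~\cite{S26}. So does the lower bound, when the initial step size of \name\ is admissible for BCG.
\end{enumerate}

\paragraph*{Notation}
Norms are Euclidean and logarithms are natural. We write $g=\nabla f$, and $v^{(\ell)}$ denotes the vector equal to $v$ on block $\ell$ and zero elsewhere. The relation $a\lesssim b$, also written $a=O(b)$, means that $a$ is at most a universal constant times $b$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The expectation given $\ell_0,\dots,\ell_{n-1}$ is $\E_n$.

\section{Related works}\label{sec:related}

For convex functions, the UR rule was analyzed by Nesterov~\cite{N12}, and the C rule by Beck and Tetruashvili~\cite{BT13} and Sun and Hong~\cite{SH15}. Sun and Ye~\cite{SY21} showed that C can be slower than UR by a factor of order $d^2$ on convex quadratics. Kamri et al.~\cite{KGHN25} studied the worst case of C by performance estimation. Most results on RP concern structured convex quadratics, on which it matches or improves on UR~\cite{LW19,WL20,GOVW20,KLY25}. The recent preprint~\cite{RP26} gives upper and lower bounds for RP on smooth strongly convex functions.

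For nonconvex functions, Patrascu and Necoara~\cite{PN15} proved that UR reaches gradient norm $\epsilon$ in $O(dL\Gamma_0/\epsilon^2)$ iterations. Cai et al.~\cite{CSWD23} treated the C rule under a Lipschitz condition in Mahalanobis norms. Deng and Lan~\cite{DL19} gave a bound for RP that holds for every realization, so it does not exploit the randomness. We know of no earlier lower bound that separates RP from UR by a power of $d$ on smooth unconstrained problems. Table~\ref{tab:rates} summarizes the resulting complexities.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Rule & Memory $m_n$ & Iterations & Upper bound\\
\midrule
UR & $0$ & $d$ & \cite{PN15}\\
Batches of $m$ distinct blocks & $n \bmod m$ & $d+md^{2/3}$ & this paper\\
RP & $n\bmod d$ & $d^{5/3}$ & this paper\\
No repeat of the last $m$ blocks & $\min(n,m)$ & $d+m^3$ & this paper\\
C, with a random initial order & $\min(n,d-1)$ & $d^3$ & follows from \cite{CSWD23}\\
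\bottomrule
\end{tabular}
\caption{Order of the worst-case number of BCG iterations, in units of $L\Gamma_0/\epsilon^2$, for small $\epsilon$. The step size is $1/L$, and every block gradient is $L$-Lipschitz with respect to every block. The matching lower bounds, for large blocks, are in Corollary~\ref{cor:count}.}
\label{tab:rates}
\end{table}

Our proofs use several known ideas. Comparing a block gradient with its value at the time of the block's update is the basic step of~\cite{BT13}. The lower bound uses the interpolation theorem of Wells~\cite{W73} and Le Gruyer~\cite{LG09}, in the explicit form of~\cite{ALM18}. Drori and Shamir~\cite{DS20} used such interpolation, with control of the minimum value, to prove lower bounds for stochastic gradient descent. Letting the dimension grow with the number of iterations is standard, see~\cite{CDHS20}. Our logarithmic cutoff is modeled on the classical function $xy\log(x^2+y^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

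\section{The sampling framework}\label{sec:framework}

A \emph{memory profile} is a deterministic sequence of integers satisfying
\begin{equation}\label{eq:profile}
m_0=0,\qquad 0\le m_{n+1}\le\min(m_n+1,d-1).
\end{equation}
It specifies how many of the most recent blocks are excluded at each iteration. Table~\ref{tab:rates} lists five examples. We combine it with either a constant step or the adaptive step of~\cite{S26}.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 3.1: BCG and \name\ without replacement}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$ and a memory profile, and set $n=0$. For BCG, choose $\alpha>0$. For \name, choose $\varsigma>0$ and set $w_{i,-1}=\sqrt\varsigma$ for all $i$.
\item[Step 1: Block.] Draw $\ell_n$ uniformly from $\{1,\dots,d\}\setminus\{\ell_{n-m_n},\dots,\ell_{n-1}\}$.
\item[Step 2: Step.] For BCG, set $s_n=-\alpha g_n^{(\ell_n)}$. For \name, set, for each coordinate $i$,
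\[
w_{i,n}=\sqrt{w_{i,n-1}^2+\big(g_{i,n}^{(\ell_n)}\big)^2},\qquad s_{i,n}=-g_{i,n}^{(\ell_n)}/w_{i,n}.
\]
\item[Step 3: Update.] Set $x_{n+1}=x_n+s_n$, increase $n$ by one and go to Step 1.
\end{description}}}
\end{center}

For \name\ we define $\alpha=\varsigma^{-1/2}$. Both methods then satisfy
\begin{equation}\label{eq:step}
\|s_n\|\le\alpha\gamma_n,\qquad\text{where }\gamma_n=\|g_n^{(\ell_n)}\|.
\end{equation}

\section{Convergence}\label{sec:upper}

We use the following assumptions.
\begin{description}
\item[AS.1:] $f$ is continuously differentiable.
\item[AS.2:] $f(x_0)-\inf f\le\Gamma_0$.
\item[AS.3:] $\|g^{(\ell)}(x+s^{(\ell)})-g^{(\ell)}(x)\|\le L\|s^{(\ell)}\|$ for all $x,s$ and all blocks $\ell$, where $L>0$.
\item[AS.4:] $\|g^{(j)}(x+s^{(\ell)})-g^{(j)}(x)\|\le M\|s^{(\ell)}\|$ for all $x,s$ and all blocks $j,\ell$, where $M\ge L$.
\end{description}

An $M$-Lipschitz gradient satisfies AS.4, and AS.4 implies that the gradient is $dM$-Lipschitz. The main case is $M=L$. It covers every convex function satisfying AS.3, as a consequence of~\cite[Lemma 2.2]{KGHN25}. It also covers $f(x)=F(\sum_\ell A_\ell x^{(\ell)})$ when $\nabla F$ is $1$-Lipschitz and $\|A_\ell\|^2\le L$. Define
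\begin{equation}
\chi=\frac ML,\qquad \beta=\alpha M,\qquad \omega(m)=\frac1{d+\beta^2m^3},\qquad \Sigma_k=\sum_{n=0}^k\omega(m_n).
\end{equation}

The first lemma is the part of the analysis that does not depend on the rule.

\begin{lemma}\label{lem:budget}
Suppose that AS.1--AS.3 hold. For every sequence of blocks, $\sum_n\gamma_n^2\le\Theta^2$, where
\begin{align*}
\Theta&=\sqrt{2\Gamma_0/\alpha}&&\text{for BCG with }\alpha\le1/L,\\
\Theta&=2\Gamma_0+2\sqrt\varsigma+2NL\big[\log(2NL/\sqrt\varsigma)-1\big]&&\text{for \name}.
\end{align*}
\end{lemma}

\begin{proof}
For BCG, AS.3 gives $f(x_{n+1})\le f(x_n)-\alpha\gamma_n^2/2$, and we sum over $n$. For \name, the bound is the first stage of the proof of~\cite[Theorem 4.5]{S26}, which uses no property of the sequence of blocks.
\end{proof}

We also need the one-sided maximal inequality of Hardy and Littlewood.

\begin{lemma}[\cite{HL30}]\label{lem:HL}
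Let $\gamma_0,\dots,\gamma_k\ge0$. Set $\gamma_0^*=0$ and $\gamma_n^*=\max_{1\le m\le n}\frac1m\sum_{i=n-m}^{n-1}\gamma_i$ for $n\ge1$. Then $\sum_{n=0}^k(\gamma_n^*)^2\le4\sum_{n=0}^k\gamma_n^2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that AS.1--AS.4 hold and that BCG with $\alpha\le1/L$, or \name, is run with any memory profile. Then
\begin{equation}\label{eq:weighted}
\E\sum_{n=0}^k\frac{\|g_n\|^2}{d+\beta^2m_n^3}\le11\,\Theta^2 .
\end{equation}
In particular, if $\nu\in\{0,\dots,k\}$ is drawn independently of the run with probabilities $\omega(m_n)/\Sigma_k$, then
\begin{equation}\label{eq:upper}
\E\min_{n\le k}\|g_n\|^2\le\E\|g_\nu\|^2\le\frac{11\,\Theta^2}{\Sigma_k}.
\end{equation}
\end{theorem}

\begin{proof}
The blocks available at iteration $n$ contribute at most $d\,\E_n\gamma_n^2$ to $\|g_n\|^2$. An excluded block is $\ell_i$ for some $n-m_n\le i<n$. By AS.4 and~\eqref{eq:step},
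\[
\|g_n^{(\ell_i)}\|\le\gamma_i+\beta\sum_{j=i}^{n-1}\gamma_j\le\gamma_i+\beta m_n\gamma_n^*.
\]
Squaring, summing over the excluded blocks and multiplying by $\omega(m_n)$ gives
\[
\omega(m_n)\|g_n\|^2\le\E_n\gamma_n^2+\frac2d\sum_{i=n-m_n}^{n-1}\gamma_i^2+2(\gamma_n^*)^2 .
\]
Each index $i$ occurs in the middle sum for fewer than $d$ values of $n$. Summing over $n$ and using Lemma~\ref{lem:HL}, we bound the left side of~\eqref{eq:weighted} by $(1+2+8)\,\E\sum_{n\le k}\gamma_n^2$. Lemma~\ref{lem:budget} completes the proof.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Fix a horizon $k$, a memory profile and $\alpha\in(0,1/L]$. Throughout this section we assume
\begin{equation}\label{eq:range}
\chi^2\log^3\frac{2}{\alpha L}\le\alpha Ld .
\end{equation}
This always holds when $\alpha=1/L$ and $\chi\le\sqrt d$. With $K_0=(d/\beta^2)^{1/3}$, it is equivalent to
\begin{equation}\label{eq:K0}
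K_0\ge\frac1{\alpha L}\log\frac2{\alpha L}.
\end{equation}
We use the regularized profile
\[
D_n=\min_{0\le i\le k}\big(m_i+|n-i|\big)\qquad(0\le n\le k),
\]
which satisfies $0\le D_n\le m_n\le n$ and $|D_{n+1}-D_n|\le1$. The construction needs only one property of the rule.
\begin{description}
\item[(P)] Let $t\ge0$, $K\ge1$ and $t+K\le k$. Suppose that $m_n\ge4K$ for all $n\in[t,t+4K)$ with $n\le k$. Then there is a set $C$ of $K$ blocks, determined by $\ell_t,\dots,\ell_{t+K-1}$, such that $\ell_n\notin C$ for all $n\in[t+K,t+4K)$ with $n\le k$.
\end{description}
For Algorithm 3.1, the blocks selected in $[t,t+4K)$ up to time $k$ are distinct, so $C=\{\ell_t,\dots,\ell_{t+K-1}\}$ has this property.

We shall prescribe the function along all possible runs at once, and then interpolate. Define the \emph{defect} of two triples $(z,p,F)$ and $(z',p',F')$, each consisting of a point, a gradient and a value, as
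\[
4\Big|F'-F-\tfrac12\ip{p+p'}{z'-z}\Big|+\|p'-p\|^2-\|z'-z\|^2 .
\]
If points and gradients are split into orthogonal components, and values into corresponding summands, the defect is at most the sum of the defects of the components. For triples taken from a function with $\frac12$-Lipschitz gradient, integration along the segment gives
\begin{equation}\label{eq:half}
\Big|F'-F-\tfrac12\ip{p+p'}{z'-z}\Big|\le\tfrac18\|z'-z\|^2,\qquad\|p'-p\|\le\tfrac12\|z'-z\|,
\end{equation}
so the defect is at most $-\|z'-z\|^2/4$. We include the short proof of the following known result.

\begin{lemma}[\cite{W73,LG09,ALM18,DS20}]\label{lem:interp}
Suppose that finitely many triples $(z_h,p_h,F_h)$ have pairwise nonpositive defects. Then there is a function $F$ with $1$-Lipschitz gradient such that $F(z_h)=F_h$ and $\nabla F(z_h)=p_h$ for all $h$, and $\inf F\ge\min_h(F_h-\|p_h\|^2/2)$.
\end{lemma}

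\begin{proof}
Let $Q_h^\pm(z)=F_h+\ip{p_h}{z-z_h}\pm\|z-z_h\|^2/2$. Minimizing the quadratic $Q_h^+-Q_{h'}^-$ shows that the hypothesis implies $Q_{h'}^-\le Q_h^+$. Let $U=\min_hQ_h^++\|\cdot\|^2/2$, let $\widehat U$ be its convex envelope, and set $F=\widehat U-\|\cdot\|^2/2$.

The function $U-\|\cdot\|^2$ is concave. Translating convex combinations shows that $\widehat U-\|\cdot\|^2$ is concave too. Thus $F+\|\cdot\|^2/2$ is convex and $F-\|\cdot\|^2/2$ is concave, so $F$ has a $1$-Lipschitz gradient. Since $Q_h^-+\|\cdot\|^2/2$ is an affine minorant of $U$, we have $Q_h^-\le F\le Q_h^+$, which gives the interpolation. Finally, $\min_h(F_h-\|p_h\|^2/2)+\|\cdot\|^2/2$ is a convex minorant of $U$, which gives the bound on $\inf F$.
\end{proof}

The next lemma contains the construction. During $K$ iterations, the function records which blocks are selected. During the next $K$, it drives steps of length about $\alpha v$ along one direction that encodes the recorded set $C$. These steps add up and create a partial derivative of order $\beta Kv$ in each of the $K$ blocks of $C$. The squared gradient norm is then of order $\beta^2K^3v^2$, while the selected block gradients have norm $O(v)$. The process is reversed before a block of $C$ can be selected.

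\begin{lemma}\label{lem:construct}
Assume \eqref{eq:range} and (P). Let $v_0,\dots,v_k>0$ satisfy $|v_{n+1}-v_n|\le\alpha Lv_n/8$, and set $B=\max_n(d+\beta^2D_n^3)v_n^2$. There is a function $f$ satisfying AS.1, AS.3 and AS.4, with
\begin{equation}\label{eq:gap}
f(0)-\inf f\lesssim\alpha\sum_{n=0}^kv_n^2+\frac{e^\chi B}{L},
\end{equation}
such that every run of BCG from $x_0=0$ satisfies, for all $n\le k$,
\begin{equation}\label{eq:large}
\|g_n\|^2\gtrsim(d+\beta^2D_n^3)\min\{v_i^2:\ 0\le i\le k,\ |i-n|\le D_n/4\}.
\end{equation}
If $M=L$, each block has $O((k+1)\log d)$ variables.
\end{lemma}

\begin{proof}
Multiplying $f$ by a constant and dividing $\alpha$ by the same constant leaves the iterates unchanged. We may therefore assume $L=4$. Then $\alpha\le1/4$, $\beta=4\alpha\chi$ and $|v_{n+1}-v_n|\le\alpha v_n/2$.

\medskip\noindent\textbf{Step 1: windows and pulses.}
Let $\tau=\frac{600}{\alpha L}\log\frac2{\alpha L}$, so that $\tau\le600K_0$ by~\eqref{eq:K0}. A \emph{window} is a pair $W=(t,K)$ such that $K\ge\tau$ is a power of two, $t$ is a nonnegative multiple of $K$, and
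\[
t+K\le k,\qquad 8K\le D_t\le32K.
\]
We write $n\in W$ if $t\le n<t+4K$ and $n\le k$. Such an $n$ satisfies $4K\le D_n\le36K$. Hence (P) provides a set $C_W$. Moreover, each $n$ lies in at most $16$ windows, since there are at most four choices of $K$ and then four choices of $t$.

Suppose that $D_n\ge24\tau$. Choose a power of two with $12K\le D_n<24K$, and a multiple $t$ of $K$ with $t+2K\le n<t+3K$. Then $t\ge0$ and $9K\le D_t\le27K$. We have shown:
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{if $D_n\ge24\tau$, some window $W=(t,K)$ satisfies $t+2K\le n<t+3K$,}\\
\text{$K>D_n/24$, and $|i-n|\le D_n/4$ for all $i\in W$.}
\end{gathered}
\end{equation}

For each window define, omitting the index $W$,
\[
b=\min_{n\in W}v_n,\qquad\sigma=\frac{\alpha^2b}{200},\qquad
\varphi_i=\min\big\{b,\ \sigma(1+\alpha/2)^{\min(i,K-i)}\big\}\quad(0\le i\le K).
\]
Then $\varphi_0=\varphi_K=\sigma$ and $|\varphi_{i+1}-\varphi_i|\le\alpha\varphi_i/2$. Since $\log(200/\alpha^2)/\log(1+\alpha/2)\le\tau/4$, we have $\varphi_i=b$ for $K/4\le i\le3K/4$. Put $\lambda_i=\alpha\sum_{0\le j<\min(i,K)}\varphi_j$ for every integer $i$. Then
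\begin{equation}\label{eq:travel}
\alpha Kb/2\le\lambda_K\le\alpha Kb .
\end{equation}
Let $\Psi(0)=0$, and let $\Psi'$ be piecewise linear with $\Psi'(\lambda_i)=\sigma-\varphi_i$ for $0\le i\le K$, and zero beyond $\lambda_K$. It is $\frac12$-Lipschitz and vanishes at $0$. Consequently $z\mapsto\Psi(\|z\|)$ has a $\frac12$-Lipschitz gradient in any dimension. Similarly, let $\Phi(0)=0$, and let $\Phi'$ be the piecewise linear function with $\Phi'(\alpha\sum_{i<n}v_i)=-v_n$ for $0\le n\le k$, extended by constants. It is also $\frac12$-Lipschitz.

For each window we also fix unit vectors $e_C\in\R^{q_W}$, indexed by the sets $C$ of $K$ blocks. Their choice matters only in Step 4.

\medskip\noindent\textbf{Step 2: the prescribed data.}
Block $j$ contains a scalar \emph{clock} $a_j$, scalar \emph{stamps} $u_{j,0},\dots,u_{j,k}$, two \emph{amplifiers} $\xi_{j,W}^\pm\in\R^{q_W}$ for each window, and further variables $y_j$ specified in Step 4. Dropping the index $j$ denotes the sum over all blocks. Define the linear map
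\[
Ax=\Big(a,\ (u_i)_i,\ (u_{j,i})_{j,i},\ (\xi_W^\pm)_{W,\pm}\Big).
\]
Its restriction to any one block has norm at most $\sqrt2$.

A \emph{history} is a possible sequence $h=(\ell_0,\dots,\ell_{n-1})$ with $0\le n\le k$. We assign to it a triple $(z_h,p_h,F_h)$ by the following table, where $F_h$ is the sum of the values of all components.
\begin{center}
\begin{tabular}{llll}
\toprule
Component & Point & Gradient & Value\\
\midrule
$a$ & $\alpha\sum_{i<n}v_i$ & $-v_n$ & $\Phi(\alpha\sum_{i<n}v_i)$\\[2pt]
$u_i$ & $\frac15\alpha^2v_i\,\one[i<n]$ & $-\frac15\alpha v_i\,\one[i=n]$ & $0$\\[2pt]
$u_{j,i}$ & $\frac15\alpha^2v_i\,\one[i<n,\ \ell_i=j]$ & $0$ & $0$\\[2pt]
$\xi_W^\pm$ & $\lambda_i\,e_{C_W}$ & $-\varphi_i\,e_{C_W}\one[0\le i<K]$ & $\Psi(\lambda_i)$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, $i=n-t-K$ for $\xi_W^+$ and $i=n-t-3K$ for $\xi_W^-$. All its entries are zero when $i<0$. When $i\ge0$, the set $C_W$ is determined by $h$.

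\medskip\noindent\textbf{Step 3: interpolation.}
Take histories $h,h'$ of lengths $n\le n'$, and set
\[
V=\sum_{n\le i<n'}v_i,\qquad J=\{i:n\le i<n'\}\cup\{i<n:\ell_i\ne\ell_i'\}.
\]
We bound the defect of each row of the table.

\emph{Clock.} By~\eqref{eq:half}, its defect is at most $-\alpha^2V^2/4$.

\emph{Summed stamps.} The defect of $(u_i)_i$ is zero if $n=n'$. Otherwise $v_n\le V$ and $v_{n'}\le9V/8$, so it is at most
\[
\frac{\alpha^2}{25}\big(2\alpha v_n^2+v_n^2+v_{n'}^2\big)\le\frac{\alpha^2V^2}4 .
\]

\emph{Individual stamps.} Their gradients and values vanish, so their total defect is at most $-\frac{\alpha^4}{25}\sum_{i\in J}v_i^2$.

\emph{Amplifiers.} Suppose that $W$ contains no element of $J$. Then $n=n'$, or $n'\le t$, or $n\ge t+4K$, and the selections already made in $W$ agree. The two histories therefore give the same data for $\xi_W^\pm$, and the defect is zero. For any other window, the prescribed gradient differs from the gradient of $\Psi(\|\cdot\|)$ by at most $\sigma$. If $\delta$ is the distance between the two prescribed points, \eqref{eq:half} bounds the defect of each amplifier by
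\[
4(\delta^2/8+\sigma\delta)+(\delta/2+2\sigma)^2-\delta^2=-\delta^2/4+6\sigma\delta+4\sigma^2\le40\sigma^2 .
\]
Each $i\in J$ lies in at most $16$ windows, and each of these has $\sigma\le\alpha^2v_i/200$. The total defect of the amplifiers is thus at most
\[
\frac{2\cdot40\cdot16}{200^2}\,\alpha^4\sum_{i\in J}v_i^2\le\frac{\alpha^4}{25}\sum_{i\in J}v_i^2 .
\]

The four bounds add up to at most zero, so Lemma~\ref{lem:interp} gives an interpolant $F$. The empty history gives $F(0)=0$. We have $|\Psi(\lambda_i)|\le\alpha ib^2$ for $0\le i\le K$, and the windows have bounded overlap. Hence $|F_h|\lesssim\alpha\sum_nv_n^2$ and $\|p_h\|^2\lesssim\max_nv_n^2$, which gives
\begin{equation}\label{eq:infF}
-\inf F\lesssim\alpha\sum_nv_n^2+B .
\end{equation}
The function $x\mapsto F(Ax)$ satisfies the inequalities of AS.3 and AS.4 with constant $2$.

\medskip\noindent\textbf{Step 4: the coupling.}
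Call $x$ \emph{regular} for a history $h$ of length $n$ if the following hold:
\begin{itemize}
\item $Ax=z_h$ and $y=0$;
\item $\xi_{j,W}^\pm=0$ unless $n>t+K$ and $j\notin C_W$, in which case it is a multiple of $e_{C_W}$.
\end{itemize}
At such a point, $\xi_W^+-\xi_W^-=\rho_We_{C_W}$, where $\rho_W=\lambda_{n-t-K}-\lambda_{n-t-3K}\ge0$. This number is zero unless $t+K<n<t+4K$, and it equals $\lambda_K$ when $t+2K\le n<t+3K$. Thus
\[
\sum_W\rho_W^2\le r^2,\qquad\text{where }r^2=16\max_W(\alpha Kb)^2\lesssim B/\chi^2 .
\]
We construct a $C^1$ function $H$ with the following properties. If there is no window, take $H=0$.
\begin{enumerate}
\item[(H1)] $H(0)=0$ and $|H|\lesssim\chi e^\chi r^2$.
\item[(H2)] $H$ satisfies the inequality of AS.3 with constant $O(1)$, and that of AS.4 with constant $O(\chi)$.
\item[(H3)] At a regular point, for each $W$ with $\rho_W>0$ and each $j\in C_W$, one coordinate of $y_j$ attached to $W$ has partial derivative $\chi\rho_W$. All other partial derivatives vanish.
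\end{enumerate}
Fix a smooth function $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

\emph{Case 1: any $\chi\ge1$.} In each window take the $e_C$ orthonormal. Introduce a variable $y_{j,W,C}$ for each $j\in C$, and define vectors $Y$ and $X$ by
\[
Y_{W,C}=\sum_{j\in C}y_{j,W,C},\qquad X_{W,C}=\sum_{j\notin C}\ip{\xi_{j,W}^+-\xi_{j,W}^-}{e_C}.
\]
The map $x\mapsto(Y,X)$ has norm at most $\sqrt2$ on each block. With $R^2=\|Y\|^2+\|X\|^2$, set
\[
H=\chi\,\ip YX\ \zeta\big(\chi^{-1}\log(R^2/r^2)\big),
\]
where the cutoff equals $1$ at $R=0$. The cutoff vanishes for $R^2\ge e^\chi r^2$, which gives (H1). As a function of $(Y,X)$, it has gradient $O(1/(\chi R))$ and Hessian $O(1/(\chi R^2))$. The Hessian of $H$ in $(Y,X)$ is therefore $\chi\zeta$ times that of $\ip YX$, plus a term of norm $O(1)$. No block contributes to both $Y_{W,C}$ and $X_{W,C}$, so $\ip YX$ is affine in each block separately. This proves (H2). At a regular point, $Y=0$, $X_{W,C}=\rho_W\one[C=C_W]$ and $R\le r$, which proves (H3).

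\emph{Case 2: smaller blocks for $\chi=1$.} There are at most $d^K$ sets $C$. By Hoeffding's inequality for random sign vectors, we can choose the $e_C$ with pairwise inner products at most $1/2$ in dimension $q_W\lesssim K\log d$. For a unit vector $e$ and a scalar $y$, define
\[
\psi_e(\xi,y)=y\,\ip\xi e\ \zeta\Big(32\,\frac{\|\xi\|^2+y^2}{\ip\xi e^2}-33\Big)\quad\text{if }\ip\xi e>0,
\]
and $\psi_e=0$ otherwise. This function is positively homogeneous of degree two and smooth away from the origin. Its value, gradient and Hessian are $O(\|\xi\|^2)$, $O(\|\xi\|)$ and $O(1)$. It equals $y\ip\xi e$ near each point $(\rho e,0)$ with $\rho>0$. On its support, the angle between $\xi$ and $e$ is at most $\arctan(1/4)<\pi/6$.

Introduce one variable $y_{j,W}$ for each block and window. With $\xi_W=\xi_W^+-\xi_W^-$ and $R^2=\sum_W\|\xi_W\|^2$, set
\[
H_W=\sum_C\psi_{e_C}\Big(\xi_W,\sum_{j\in C}y_{j,W}\Big),\qquad H=\zeta(R^2/r^2-1)\sum_WH_W .
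\]
Near a point with $\xi_W\ne0$, at most one term of $H_W$ is nonzero, so all Hessian blocks of $H_W$ are $O(1)$. On a segment, $\xi_W$ either vanishes at most once or vanishes identically, and in the latter case $\nabla H_W=0$ there. Hence $H_W$ satisfies (H2). So does $\sum_WH_W$, because different windows use different variables. This sum is $O(R^2)$ and its block gradients are $O(R)$. The product rule now gives (H2) for $H$. Property (H1) follows from the cutoff, and (H3) from the form of $\psi_e$ near its axis.

The first $K$ times of each window lie in $[0,k]$, so $\sum_WK\le16(k+1)$. Each block therefore has $O((k+1)\log d)$ variables in this case.

\medskip\noindent\textbf{Step 5: the run.}
Let $f(x)=F(Ax)+\kappa H(x)$. For a small universal $\kappa>0$, property (H2) gives AS.3 with $L=4$ and AS.4 with $M=4\chi$. The bound~\eqref{eq:gap} follows from~\eqref{eq:infF} and (H1).

We claim that $x_n$ is regular for the history $h$ of the run, for every $n\le k$. This holds for $x_0=0$. Suppose that it holds for some $n<k$. By (P), $\ell_n\notin C_W$ whenever $t+K\le n<t+4K$. By (H3), the gradient of $H$ therefore vanishes on block $\ell_n$. The update moves the clock, stamps and amplifiers of this block by $-\alpha$ times the corresponding summed components of $p_h$, and leaves $y$ unchanged. Comparison with the table shows that $x_{n+1}$ is regular for the extended history.

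All $d$ clocks have partial derivative $-v_n$ at $x_n$, so $\|g_n\|^2\ge dv_n^2$. If $D_n<24\tau$, then $\beta^2D_n^3\lesssim\beta^2K_0^3=d$, and~\eqref{eq:large} follows. Otherwise take the window given by~\eqref{eq:cover}. By (H3) and~\eqref{eq:travel}, its $y$ variables contribute a further
\[
K(\kappa\chi\lambda_K)^2\gtrsim\beta^2K^3b^2\gtrsim\beta^2D_n^3b^2
\]
to $\|g_n\|^2$. This proves~\eqref{eq:large}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $M\ge L>0$ and $\Gamma_0>0$, and let $\alpha\in(0,1/L]$ satisfy~\eqref{eq:range}. For every memory profile and every $k$, there are block sizes and a function satisfying AS.1--AS.4 with $x_0=0$, such that every run of BCG satisfies
\begin{equation}\label{eq:lower}
\min_{n\le k}\|g_n\|^2\gtrsim\frac{\Gamma_0}{\alpha\Sigma_k+e^\chi/L}.
\end{equation}
If $M=L$, blocks of size $O((k+1)\log d)$ suffice. Consequently, whenever $\alpha L\Sigma_k\ge e^\chi$,
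\[
\sup_f\ \E\min_{n\le k}\|g_n\|^2\asymp\frac{\Gamma_0}{\alpha\Sigma_k}
\]
for BCG, where the supremum is over all block sizes and all functions satisfying AS.1--AS.4. A function satisfying~\eqref{eq:lower} also exists in the following cases:
\begin{enumerate}
\item[(a)] for \name\ with $\varsigma=\alpha^{-2}$, with possibly larger blocks;
\item[(b)] for BCG with any deterministic sequence of blocks fixed in advance, with $\Sigma_k$ computed from the profile $m_n=\min(n,d-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a parameter $\theta>0$, take
\[
v_n^2=\frac{\theta}{\beta^2(24K_0+D_n)^3}.
\]
By~\eqref{eq:K0}, consecutive values of $v_n$ differ by a factor of at most $(1+1/(24K_0))^{3/2}\le1+\alpha L/8$. Hence Lemma~\ref{lem:construct} applies. Since $d=\beta^2K_0^3$, we have $v_n^2\asymp\theta\omega(D_n)$ and $B\lesssim\theta$. Also $v_i\asymp v_n$ when $|i-n|\le D_n/4$. Thus~\eqref{eq:large} gives $\|g_n\|^2\gtrsim\theta$ for all $n\le k$.

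It remains to bound the gap. Let $q\ge0$ be an integer. If $D_n\le q$ and $n+q\le k$, then~\eqref{eq:profile} implies $m_{n+q}\le2q$. Therefore
\[
\#\{n\le k:D_n\le q\}\le\#\{n\le k:m_n\le2q\}+q .
\]
Multiplying by $\omega(q)-\omega(q+1)$ and summing over $q$ gives
\[
\sum_{n=0}^k\omega(D_n)\le\sum_{n=0}^k\omega(\lceil m_n/2\rceil)+\sum_{q\ge1}\omega(q)\le8\Sigma_k+\frac{2K_0}d .
\]
Moreover $\alpha LK_0/d=(\alpha L/(\chi d)^2)^{1/3}\le1$. By~\eqref{eq:gap}, the gap is $O(\theta(\alpha\Sigma_k+e^\chi/L))$. Choosing $\theta$ so that this bound equals $\Gamma_0$ proves~\eqref{eq:lower}. The two-sided estimate follows from~\eqref{eq:upper}.

For (a), replace each variable by $q$ copies in the same block, and consider $f(q^{-1/2}(x^1+\dots+x^q))$. This preserves AS.1--AS.4 and gradient norms. Under \name, the argument of $f$ follows~\eqref{eq:bcg}, with $\alpha$ replaced in coordinate $i$ by
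\[
\Big(\varsigma+q^{-1}\sum_{j\le n}\big(g_{i,j}^{(\ell_j)}\big)^2\Big)^{-1/2}.
\]
By induction on $n$, it converges to the BCG iterate as $q\to\infty$. There are finitely many histories, so one large $q$ gives~\eqref{eq:lower} for all of them.

For (b), it suffices to check (P). Its hypothesis implies $4K<d$. At most $3K$ blocks are selected in $[t+K,t+4K)$, so we can fix $K$ other blocks in advance.
\end{proof}

\section{Consequences for specific rules}\label{sec:rules}

In this section the method is BCG, and all worst cases range over arbitrary block sizes. For $\alpha=1/L$ and $\chi\le\sqrt d$ we have $\beta=\chi$ and $1\le K_0\le d$. Splitting the sum at $K_0$ gives
\begin{equation}\label{eq:batch}
\sum_{i=0}^{m-1}\omega(i)\asymp\frac{\min(m,K_0)}d\quad(m\ge1),\qquad\frac d{K_0}=(\chi d)^{2/3}.
\end{equation}

\begin{corollary}\label{cor:count}
Let $\alpha=1/L$ and $\chi\le\sqrt d$. Let $\epsilon^2\le c_0e^{-\chi}L\Gamma_0$, where $c_0>0$ is a small universal constant. The number of iterations needed to guarantee $\E\min_{n\le k}\|g_n\|^2\le\epsilon^2$ under AS.1--AS.4 has order $I\,L\Gamma_0/\epsilon^2$, where
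\begin{itemize}
\item $I=d+\chi^2m^3$ for the profile $m_n=\min(n,m)$, with $0\le m<d$;
\item $I=d+m(\chi d)^{2/3}$ for the profile $m_n=n\bmod m$, with $1\le m\le d$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $\omega$ is decreasing, and any $d$ terms of $\Sigma_k$ add up to at most one. Together with~\eqref{eq:batch}, this gives $(k+1)/I\lesssim\Sigma_k\lesssim1+(k+1)/I$ in both cases. Now apply~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:rp}
Consider $T$ epochs of the RP rule, so that $k+1=Td$, and let $\mu=\sqrt{L\Gamma_0/T}$.
\begin{enumerate}
\item[(a)] Let $\alpha=1/L$, $\chi\le\sqrt d$ and $T\ge e^\chi\chi^2d^2$. Over the functions satisfying AS.1--AS.4,
\begin{align*}
\sup_f\ \E\min_{n\le k}\|g_n\|&\asymp(\chi d)^{1/3}\mu,\\
\sup_f\ \E\average_{0\le t<T}\|g_{td}\|&\asymp d^{1/2}\mu,\\
\sup_f\ \E\average_{0\le n\le k}\|g_n\|&\asymp\chi d\,\mu .
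\end{align*}
\item[(b)] Let $\alpha=1/L$ and $T\ge de^{\sqrt d}$. Over the functions satisfying only AS.1--AS.3,
\[
\sup_f\ \E\min_{n\le k}\|g_n\|\asymp d^{1/2}\mu .
\]
\item[(c)] Let $M=L$ and $T\ge d$. For every $\alpha\in(0,1/L]$, some function satisfying AS.1--AS.4 has $\min_{n\le k}\|g_n\|\gtrsim d^{1/3}\mu$ in every run.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By~\eqref{eq:batch}, $\Sigma_k\asymp T(\chi d)^{-2/3}$. The first estimate follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the other two, note that $D_n$ is the distance from $n$ to $\{0,d,\dots,(T-1)d\}$.

The first block of each epoch is uniform, so Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:first}
\sum_{t<T}\E\|g_{td}\|^2=d\sum_{t<T}\E\gamma_{td}^2\le2dL\Gamma_0 .
\end{equation}
This is the second upper bound. For the lower bound, apply Lemma~\ref{lem:construct} with $v_n=v(9/8)^{-D_n}$. Then $\sum_nv_n^2\lesssim Tv^2$ and $B\lesssim dv^2$, so the gap is $O(Tv^2/L)$. On the other hand, $\|g_{td}\|^2\gtrsim dv^2$. Take $v^2\asymp L\Gamma_0/T$.

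The third upper bound follows from~\eqref{eq:weighted}, since $\omega(m_n)\ge1/(2\chi^2d^3)$. For the lower bound take $v_n=v$ for all $n$. The gap is $O((Td+e^\chi\chi^2d^3)v^2/L)=O(Tdv^2/L)$. At least a third of the indices have $D_n\ge d/4$, and for these $\|g_n\|^2\gtrsim\chi^2d^3v^2$. Take $v^2\asymp L\Gamma_0/(Td)$.

(b) The upper bound follows from~\eqref{eq:first}, which does not use AS.4. For the lower bound apply Theorem~\ref{thm:lower} with $\chi=\sqrt d$, for which $\Sigma_k\asymp T/d$.

(c) If~\eqref{eq:range} holds, then $K_0\gtrsim1$, so $\alpha L\Sigma_k\lesssim\alpha LTK_0/d\le Td^{-2/3}$, and~\eqref{eq:lower} applies. Otherwise $\alpha Ld<\log^3(2/(\alpha L))\lesssim(\alpha L)^{-1/2}$, so $\alpha L\lesssim d^{-2/3}$. In that case use scalar blocks, $x_0=0$, and a function of the sum of the variables. Let its derivative equal $-v$ up to the point $\alpha Tdv$, then rise to zero with slope $L$ and stay at zero. The gap is $\alpha Tdv^2+v^2/(2L)$, and $\|g_n\|^2=dv^2$ for all $n\le k$. Choosing $v$ so that the gap equals $\Gamma_0$ proves the claim.
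\end{proof}

We add three comments.
\begin{enumerate}
\item For $M=L$ and $\alpha=1/L$, the critical memory is $d^{1/3}$. Excluding that many recent blocks costs only a constant factor. Always excluding the last $\lfloor d/2\rfloor$ blocks is as slow as the C rule, although each iteration still chooses uniformly among half of the blocks. The RP rule does better because its memory is erased at each epoch.
\item The random index $\nu$ in~\eqref{eq:upper} attains the optimal order without evaluating any full gradient. For RP with $M=L$ and $\alpha=1/L$, it puts most of its weight on the first $O(d^{1/3})$ iterates of each epoch. The two usual averages lose a power of $d$ in the worst case.
\item The loss at the starts of the epochs is not specific to RP, since the clock alone produces it under any rule. The losses for the best iterate and for the full average do not occur under UR.
\end{enumerate}

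\subsection{Comparison with previous works}

For $m_n=0$, Theorem~\ref{thm:upper} gives the order of the UR bound of~\cite{PN15}. Under AS.4 with $M=L$, the constant $\hat L$ of Cai et al.~\cite{CSWD23} can be taken of order $d^2$. Their result then gives $O(d^2L\Gamma_0/\epsilon^2)$ epochs for the C rule. Theorem~\ref{thm:lower}(b) shows that no deterministic order fixed in advance improves on this for $\alpha=1/L$. It follows that no analysis of RP valid for every realization can do so either. Using the randomness of the first block of each epoch, as in~\eqref{eq:first}, reduces the factor $d^2$ to $d$. Corollary~\ref{cor:rp} shows that the correct factor is $d^{2/3}$.

For \name\ with RP and fixed $M$ and $\varsigma$, Theorem~\ref{thm:upper} bounds $\E\|g_\nu\|^2$ by a multiple of $d^{2/3}\Theta^2/T$. The squared cyclic bound of~\cite{S26} contains $d$ times the square of the global Lipschitz constant, and this product can be as large as $d^3M^2$. Since $\Theta$ depends on $N$, we do not claim that our two bounds for \name\ match in all parameters.

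\section{Conclusion}

We determined the dimension-free worst-case complexity of BCG on smooth nonconvex functions for every memory profile. When all block and cross-block constants equal $L$ and $\alpha=1/L$, an iteration that excludes the last $m$ blocks is worth a fraction of order $d/(d+m^3)$ of an independent one. Random reshuffling is then polynomially slower than independent sampling, and polynomially faster than every deterministic order fixed in advance.

The lower bounds have three restrictions. They use large blocks, and for $M>L$ the block size can be exponential in $d$, so the case of scalar coordinates remains open. They match the upper bounds only once $\epsilon^2\lesssim e^{-M/L}L\Gamma_0$. Finally, they concern constant steps and \name, and do not cover line searches or exact block minimization.

\end{document}
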